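# The Worst-Case Iteration Count of Greedy Kaczmarz Methods with Oblique Projection Is PSPACE-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Li, Bao and Liu bounded the convergence factor of the maximal weighted residual Kaczmarz method with oblique projection (MWRKO) by $1-1/B$, where $B$ is an explicit function of the $m\times n$ matrix of a consistent system. We study how far this bound can be improved, in exact arithmetic. For every fixed $\delta\in(0,1)$, it is PSPACE-hard to distinguish two kinds of rational matrices of full column rank. For the first kind, some right-hand side keeps the factor at least $1-4/B$ at every step after the first. For the second kind, the error halves every $B^\delta$ steps, for all right-hand sides and initial points. The same holds for the greedy randomized method (GRKO), in the worst case over its random choices. The hard matrices have $B\ge 4^n$. Unless P = PSPACE, every polynomial-time upper bound on the worst-case number of steps needed to halve the error is therefore too large by a factor $2^n$ on some matrices. With orthogonal projection, one eigenvalue determines this number within a factor $12m$.

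## 1 Introduction

Consider a consistent linear system
$$Ax=b,\tag{1}$$
where $A\in\mathbb R^{m\times n}$ has full column rank and nonzero rows $a_i^T$. Let $x^*$ be its solution.

The Kaczmarz method [1] projects the iterate orthogonally onto one equation at a time. McCormick's maximal weighted residual Kaczmarz (MWRK) method [2] chooses the farthest hyperplane. The greedy randomized Kaczmarz (GRK) method of Bai and Wu [3] samples among the distant ones. Needell and Ward [4] projected onto two hyperplanes at once in order to handle nearly parallel rows.

Wang, Li, Bao and Liu [5] combined the two greedy rules with an oblique projection that keeps the previous equation satisfied. This gives the MWRKO and GRKO methods. For MWRKO and $k\ge2$ they proved
$$\|x^{(k+1)}-x^*\|^2\le\Big(1-\frac1{B(A)}\Big)\|x^{(k)}-x^*\|^2,\qquad B(A)=\frac{\Delta\,\gamma_2}{\lambda_{\min}(A^TA)}.\tag{2}$$
Here $\Delta$ is the largest squared sine of an angle between two rows, and $\gamma_2$ is the largest sum of $m-2$ squared row norms. For GRKO they proved a slightly weaker estimate in expectation. Su, Han, Zeng and Xie [6] later tightened the GRKO threshold and obtained (2) for every realization of the resulting method.

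With orthogonal projection, estimates of this type describe each individual matrix fairly well. Strohmer and Vershynin [7, Theorem 3] showed this for the randomized Kaczmarz method. For MWRK and GRK, the Hoffman-like constant of Nutini et al. [8] determines the worst-case iteration count up to an absolute factor (Theorem 3 below). One might hope to refine (2) into a similar description of the oblique methods, using more information about angles and singular values.

We show that no efficiently computable refinement can achieve this unless P = PSPACE. For a method X, let $T_{\rm X}(A)$ be the least $k$ such that $\|x^{(k)}-x^*\|\le\frac12\|x^{(0)}-x^*\|$ for every consistent $b$, every $x^{(0)}$ and every possible sequence of row choices. For each fixed $\delta\in(0,1)$, Theorem 4 shows that it is PSPACE-hard to distinguish
$$T_{\rm X}(A)\ge B(A)/4\qquad\text{from}\qquad T_{\rm X}(A)\le B(A)^\delta,\qquad {\rm X}\in\{{\rm MWRKO},{\rm GRKO}\}.$$
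On the same matrices, MWRK and GRK always have a worst-case count between $B(A)/4$ and $4B(A)$. Thus it is PSPACE-hard to tell whether oblique projection gains an exponential factor or at most a constant. Our matrices have $\Delta=1$, exponentially large $B(A)$, and two rows of large norm.

Simulating a computation from a prescribed starting point is an established technique. It has been applied to the simplex method [9, 10] and to online gradient descent [11]. A bound such as (2), however, concerns all starting points, and most of these encode no computation. Blondel et al. [12] reduced the stability of general piecewise affine maps from the question of whether a machine halts from every configuration. We borrow that idea, together with the token encoding of machines used for Petri nets [13]. Our main new step is an energy argument showing that every slowly converging run on our matrices must perform a long computation, whatever its starting point. We know of no earlier hardness result for the worst-case iteration count of these methods.

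Section 2 describes the methods, constructs the matrices and gives four lemmas. Section 3 proves the convergence theorems and the hardness result. Section 4 illustrates the mechanism on a small example, and Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ the maximum norm and $\|\cdot\|_F$ the Frobenius norm. We write $e^{(k)}=x^{(k)}-x^*$ and $r^{(k)}=b-Ax^{(k)}$. Arithmetic is exact, and all constants in $O(\cdot)$ are absolute.

## 2 The Methods, the Test Matrices and their Lemmas

### 2.1 Admissible runs

The methods of [5] first project $x^{(0)}$ orthogonally onto an equation $i_1$. For $k\ge1$ they set
$$x^{(k+1)}=x^{(k)}+\frac{r^{(k)}_{i_{k+1}}}{\|w\|^2}\,w,\qquad w=a_{i_{k+1}}-\frac{\langle a_{i_k},a_{i_{k+1}}\rangle}{\|a_{i_k}\|^2}a_{i_k}.\tag{3}$$
By induction, $e^{(k)}\perp a_{i_k}$. Hence $e^{(k+1)}$ is the orthogonal projection of $e^{(k)}$ onto $\{a_{i_k},a_{i_{k+1}}\}^\perp$. A run that reaches $x^*$ stays there.

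Call a run *admissible* if $i_1$ is arbitrary and each $i_{k+1}$ belongs to
$$\mathcal U_k=\Big\{j:\ \frac{|r_j^{(k)}|^2}{\|a_j\|^2}\ge\frac12\Big(\max_h\frac{|r_h^{(k)}|^2}{\|a_h\|^2}+\frac{\|r^{(k)}\|^2}{\|A\|_F^2}\Big)\Big\}.\tag{4}$$
The last fraction is the mean of the numbers $|r_h^{(k)}|^2/\|a_h\|^2$ with weights $\|a_h\|^2/\|A\|_F^2$. So $\mathcal U_k$ contains every row of maximal weighted residual. It does not contain $i_k$ unless $e^{(k)}=0$.

MWRKO chooses a row of maximal weighted residual at every step, including the first. GRKO draws $i_1$ uniformly and then samples from $\mathcal U_k$. Both produce admissible runs. MWRK and GRK use orthogonal projections, choosing at every step a maximal row and a row of $\mathcal U_k$, respectively.

We also use the constant
$$\theta(A)=\min_{\|e\|=1}\max_h\frac{|\langle a_h,e\rangle|}{\|a_h\|}.$$

### 2.2 Flip machines

A *flip machine* has a finite set $\mathcal S$ of states and $N$ cells, each holding $\pm1$. A *configuration* is a state together with the cell values.

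Each nonterminal state $p$ has a cell $c(p)$ and two outgoing transitions, labelled $\beta=+1$ and $\beta=-1$. Their targets may coincide. In state $p$, the machine changes the sign of cell $c(p)$ and takes the transition labelled by the new value. In a terminal state it stops.

Each state also has a *layer* $\ell(p)\in\mathbb Z_4$. For every transition $p\to q$ we require
$$\ell(q)=\ell(p)+1,\qquad c(q)\ne c(p)\ \text{ if $q$ is nonterminal}.\tag{5}$$
The layer of a transition is that of its target. Two transitions are *adjacent* if the target of one is the source of the other.

The machine is *mortal* if it stops from every configuration. A cycle of configurations is *balanced* if it contains $4\cdot10^4$ configurations with distinct states, equally many in each layer, over which every cell has mean zero.

**Lemma 1.** *Let $\mathcal L\in$ PSPACE. From an input word one can compute, in logarithmic space, a flip machine that has a balanced cycle if the word is in $\mathcal L$ and is mortal otherwise.*

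*Proof.* At first ignore (5). A machine can read a cell by flipping it twice. It can write a value by flipping once, and again if the result is wrong. It can therefore evaluate Boolean circuits gate by gate, without cycles in its state graph.

Take a deterministic polynomial-space Turing machine for $\mathcal L$. Encode its configurations on the given word by $L$ bits, where $L$ is polynomial in, and at least, the length of the word. Use the following program.

1. Write $+1$ in all cells and flip cell 1 exactly $10^4$ times. Then write $-1$ in all cells and again flip cell 1 exactly $10^4$ times. Use a separate state for each flip.
2. Write the initial configuration of the Turing machine in a block of $L$ cells, and set an $L$-bit counter to zero.
3. If the block is accepting, go to instruction 1. Otherwise, stop if the counter equals $2^L-1$. Otherwise apply the one-step circuit of the Turing machine to the block, increase the counter, and repeat instruction 3.

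The standard circuits for these operations, and hence the machine, can be generated in logarithmic space.

Every cycle of the state graph passes through the start of instruction 3. Because of the counter, an infinite computation from any configuration must jump to instruction 1 infinitely often. After the first jump the simulation is faithful, so a second jump implies acceptance. Conversely, if the word is accepted, the computation started at instruction 1 returns there forever. It then enters a cycle containing all of instruction 1.

To obtain (5), place a copy of every state in each of the layers 0 and 2. Direct each transition to the copy of its target in the other even layer, through a new state in the intervening layer. The new state flips one extra cell, shared by all new states, and ignores the result.

Each series of $10^4$ flips now gives $2\cdot10^4$ configurations, in which cell 1 and the extra cell are flipped alternately. In each group of four, every layer occurs once and these two cells have mean zero. All other cells are $+1$ in the first series and $-1$ in the second. Hence the cycle is balanced. ∎

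### 2.3 The matrix of a machine

Let $d=21+2|\mathcal S|+N$. By adding unused terminal states, we may assume that $d$ exceeds any fixed constant. The symbol $o(1)$ refers to $d\to\infty$. Put
$$H=2^d,\qquad \varepsilon=H^{-2},\qquad 0<\sigma\le H^{-7},\qquad \eta_*=8-\varepsilon .$$
The machine has $|\mathcal S|2^N<H-3$ configurations.

In $\mathbb R^{d+1}$, choose zero-one vectors whose supports partition the first $d$ coordinates:

- a vector $u$ with 19 ones;
- vectors $\omega_0,\omega_1$, each with a single one;
- a vector $v_p$ with two ones for each state $p$;
- a vector $\tau_c$ with a single one for each cell $c$.

Set $\omega_2=-\omega_0$ and $\omega_3=-\omega_1$. We define three kinds of rows $\bar a_j=(f_j,-\sigma\eta_j)\in\mathbb R^{d+2}$.

| Kind of row | $f_j$ | $\eta_j$ |
|---|---|---|
| transition $p\to q$ with label $\beta$ and layer $\ell$ | $(-1)^\ell u+\omega_\ell+v_q-v_p+\beta\tau_{c(p)}$ | $50/23$ |
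| $d$ guard rows | 5 times each of the first $d$ unit vectors | $0$ |
| two trap rows | $\pm5$ times the last unit vector | $\eta_*$ |

The matrix $A$ consists of these rows, with the two trap rows multiplied by $1/(3\sigma)$. Thus $n=d+2$, $m\le2d$, and $\|f_j\|=5$ for all $j$.

The trap rows are nearly parallel and span the last two coordinate directions. Choosing them consecutively removes the last coordinate of the error, which otherwise decays slowly.

**Lemma 2.** *The matrix $A$ has full column rank, and both $B(A)$ and $\theta(A)^{-2}$ equal $(1+O(\varepsilon))\,25/(64\sigma^2)$.*

*Proof.* Two guard rows are orthogonal, so $\Delta=1$. Both $\gamma_2$ and $\|A\|_F^2$ equal $50/(9\sigma^2)+O(d)$.

The guard and trap rows contribute to $A^TA$ the diagonal matrix with entries $25,\dots,25,\ 50/(9\sigma^2),\ 2\eta_*^2/9$. The transition rows contribute a positive semidefinite matrix whose last diagonal entry is $O(d\sigma^2)$. Hence $\lambda_{\min}(A^TA)=2\eta_*^2/9+O(d\sigma^2)$, which gives the formula for $B(A)$.

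A maximum is at least a weighted mean, so $\theta^2\ge\lambda_{\min}(A^TA)/\|A\|_F^2$. The last unit vector gives $\theta\le8\sigma/5$. ∎

For $\xi\in\mathbb R^{d+1}$, define the *scaled residuals*
$$\rho_j(\xi)=\eta_j-\langle f_j,\xi\rangle .$$
Encode a configuration with state $q$, layer $\ell$ and cell values $\chi_c$ by
$$z=(-1)^\ell u+\omega_\ell+\omega_{\ell-1}+2v_q+\sum_c\chi_c\tau_c .$$
If transition $j$ leads from $z$ to $z'$, then $z'=z+2f_j$ and $\langle f_j,z'\rangle=25$.

**Lemma 3.**

*(a) Adjacent transitions satisfy $\langle f_i,f_j\rangle=-21$. Every other pair of distinct rows, except the pair of trap rows, satisfies $-20\le\langle f_i,f_j\rangle\le23$.*

*(b) Suppose the machine takes transition $i$ to reach $z$, and then transition $j$ to reach $z'$. Put $\xi=z-\frac{21}{23}f_i$, $\xi'=z'-\frac{21}{23}f_j$ and $g=f_j+\frac{21}{25}f_i$. Then*
$$\rho_i(\xi)=0,\qquad\rho_j(\xi)=8,\qquad \xi'-\xi=\frac{8g}{\|g\|^2}=\frac{21}{23}f_i+\frac{25}{23}f_j .\tag{6}$$
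*Every transition or guard row $h\ne j$ has $|\rho_h(\xi)|\le6.8$.*

*Proof.* (a) For two transitions in layers of opposite parity, $u$ contributes $-19$ and the $\omega$-coordinates contribute 0. If they are adjacent, the states contribute $-2$, and the cells contribute 0 by (5). Otherwise they share no state, and the product lies in $[-20,-18]$.

For layers differing by two, the product lies in $[17,19]$. For equal layers it lies in $[19,23]$, because transitions with the same source have opposite entries in the same cell. Every remaining product has absolute value at most 5.

(b) The identities (6) follow from $\langle f_i,z\rangle=25$, $\langle f_j,z\rangle=-25$ and $\|g\|^2=184/25$.

The state coordinates of $\xi$ lie in $[0,25/23]$, and its other coordinates lie in $[-1,1]$. Guard rows therefore have $|\rho_h|\le125/23$. For a transition $h\ne j$ there are three cases.

- If $h$ has the same source as $j$, then only the sign of the cell entry differs, and $\rho_h=6$.
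- Suppose $h$ has another source and a layer of parity opposite to that of $i$. Then $\langle f_h,z\rangle\in[-21,-17]$ and $\langle f_h,f_i\rangle\in[-21,-18]$. Hence $0\le\rho_h\le155/23<6.8$.
- Suppose the layers of $h$ and $i$ have the same parity. Then $u$ cancels in $\rho_h=\langle f_i-f_h,\xi\rangle$. The rest of $f_i$ contributes $12/23$. The rest of $f_h$ contributes at most $2+50/23$ in absolute value. Hence $|\rho_h|<5$. ∎

Write an error vector as $e=(Y,t)$, where $Y\in\mathbb R^{d+1}$. If $t\ne0$, put
$$\xi=\frac{Y}{\sigma t}=(y,s),\qquad y\in\mathbb R^d,\ s\in\mathbb R .$$
Then $\langle\bar a_j,e\rangle=-\sigma t\rho_j(\xi)$. A subscript $k$ on $Y,t,\xi,y,s$ refers to $e^{(k)}$.

**Lemma 4.** *In an admissible run, let $k\ge1$, $t_k\neq0$ and $\|\xi_k\|\le d$. Put $i=i_k$, $j=i_{k+1}$ and $\rho=\rho_j(\xi_k)$. Then*
$$\rho^2\ge\tfrac12\Big(\max_h\rho_h(\xi_k)^2+\eta_*^2+25s_k^2\Big)-\varepsilon^2.\tag{7}$$
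*Suppose also that $i$ and $j$ are not both trap rows. Put $\kappa=\langle f_i,f_j\rangle/25$ and $g=f_j-\kappa f_i$. Then $3\le\|g\|^2\le25$, $t_{k+1}\ne0$, and*
$$\xi_{k+1}=\xi_k+\frac{\rho\,g}{\|g\|^2}+O(\sigma^2d^2),\qquad \|e^{(k+1)}-e^{(k)}\|^2=(1+O(\sigma^2))\frac{\sigma^2t_k^2\rho^2}{\|g\|^2}.\tag{8}$$

*Proof.* All $\rho_h=\rho_h(\xi_k)$ are $O(d)$. Hence
$$\frac{25}{\sigma^2t_k^2}\cdot\frac{|r_h^{(k)}|^2}{\|a_h\|^2}=\frac{\rho_h^2}{1+\sigma^2\eta_h^2/25}=\rho_h^2+O(\sigma^2d^2).$$
In the mean in (4), the trap rows have equal weights with sum $1-O(d\sigma^2)$. The average of their two values $\rho_h^2$ is $\eta_*^2+25s_k^2$. So (4) gives (7), since the total error is $O(\sigma^2d^3)\le\varepsilon^2$.

Lemma 3(a) gives the bounds on $\|g\|^2=25(1-\kappa^2)$. The step (3) does not depend on row scaling, so we compute it with $\bar a_i$ and $\bar a_j$. Its direction is $w=(g+O(\sigma^2),O(\sigma))$, and
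$$e^{(k+1)}=e^{(k)}+\sigma t_k\rho\,w/\|w\|^2 .$$
This gives the second formula in (8) and $t_{k+1}=t_k(1+O(\sigma^2d))$. Dividing $Y_{k+1}$ by $\sigma t_{k+1}$ gives the first. ∎

## 3 Convergence of the Greedy Methods and Hardness of its Estimation

In Theorems 1 and 2, $A$ is the matrix of Section 2.3, and $d$ exceeds a sufficiently large absolute constant.

### 3.1 Machines with a balanced cycle

**Theorem 1.** *Suppose the machine has a balanced cycle. Then there is a consistent $b$ such that MWRKO, started at $x^{(0)}=0$, meets no ties and satisfies $\|e^{(1)}\|=(1-O(\sigma^2))\|e^{(0)}\|>0$ and*
$$\|e^{(k+1)}\|^2\ge\Big(1-\frac4{B(A)}\Big)\|e^{(k)}\|^2\qquad\text{for all }k\ge1.\tag{9}$$
*Every admissible run with the same $b$, $x^{(0)}$ and first index has the same iterates.*

*Proof.* Let $j_1,j_2,\dots$ be the periodic sequence of transitions on the cycle, and let $z_k$ encode the configuration reached by $j_k$. The period is less than $H$. Let $V$ be the span of the vectors $f_{j_k}$.

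**Step 1: an ideal orbit in $V$.** Since $z_{k+1}-z_k\in V$, all $z_k$ have the same component $\phi$ in $V^\perp$. Average the $4\cdot10^4$ configurations in the definition of a balanced cycle. Only the state coordinates survive, and the average has squared norm $8/(4\cdot10^4)$. Thus $\|\phi\|<0.02$.

Put
$$\xi_k^*=z_k-\tfrac{21}{23}f_{j_k}-\phi\in V .$$
These points satisfy (6) and have norm at most $2\sqrt d$. Every transition or guard row $h\ne j_{k+1}$ has $|\rho_h(\xi_k^*)|\le6.9$.

**Step 2: contraction of perturbations.** Let $Q_k$ be the orthogonal projector onto $\{f_{j_k},f_{j_{k+1}}\}^\perp$. It maps $V$ into itself. We claim that
$$\|Q_{k+H-1}\cdots Q_k\,v\|^2\le(1-H^{-7})\|v\|^2\qquad(v\in V).\tag{10}$$

Choose a basis of $V$ among the $f_{j_k}$, with $\nu$ elements, where $2\le\nu\le d$. Its Gram matrix is integral and positive definite, so its determinant is at least 1. Its trace is $25\nu$. By the arithmetic-geometric mean inequality, the product of its $\nu-1$ largest eigenvalues is at most $(25\nu/(\nu-1))^{\nu-1}\le25^d\le H^5$. Consequently the sum of $\langle f,v\rangle^2$ over the basis is at least $H^{-5}\|v\|^2$.

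Apply the $H$ projectors in (10) to $v$ in turn, and let $\Lambda$ be the total loss of squared norm. It equals the sum of the squared step lengths, so every intermediate vector is within $\sqrt{H\Lambda}$ of $v$. Each basis vector $f$ is orthogonal to one of these vectors, so $\langle f,v\rangle^2\le25H\Lambda$. Therefore $H^{-5}\|v\|^2\le25dH\Lambda\le H^2\Lambda$, which proves (10).

**Step 3: the first iterate.** Take
$$e^{(0)}=(\sigma\xi_1^*,1)-10\sigma\bar a_{j_1},\qquad b=-Ae^{(0)} .$$
Then $|\langle\bar a_{j_1},e^{(0)}\rangle|\ge250\sigma$. By Lemma 3, every other row has $|\langle\bar a_h,e^{(0)}\rangle|\le(238+O(\sigma^2))\sigma$. All $\bar a_h$ have norm $5+O(\sigma^2)$. Hence MWRKO chooses $i_1=j_1$ and reaches $e^{(1)}=(\sigma\xi_1^*,1)$. The loss of squared norm is $O(\sigma^2)$.

**Step 4: the later iterates.** Consider any admissible continuation, and put $\zeta_k=\xi_k-\xi_k^*$. We prove by induction that
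$$i_k=j_k,\qquad t_k\ne0,\qquad\zeta_k\in V,\qquad\|\zeta_k\|\le\varepsilon^2 .$$
This holds for $k=1$, with $\zeta_1=0$. Assume it holds up to $k$.

Row $j_{k+1}$ has scaled residual $8+O(\varepsilon^2)$. Since $\xi_k\in V$, we have $s_k=0$, so both trap rows have scaled residual $\eta_*$. All other scaled residuals have absolute value below 7. The right side of (7) is $\frac12(64+\eta_*^2)+O(\varepsilon^2)$, which exceeds $\eta_*^2$. Hence $\mathcal U_k=\{j_{k+1}\}$.

The step adds a combination of $f_{j_k}$ and $f_{j_{k+1}}$ to $Y_k$, so $\zeta_{k+1}\in V$. Moreover $\zeta_k\perp f_{j_k}$, because $\rho_{j_k}$ vanishes at both $\xi_k$ and $\xi_k^*$. Subtracting (6) from (8) gives
$$\zeta_{k+1}=\zeta_k-\frac{\langle g,\zeta_k\rangle}{\|g\|^2}g+O(\sigma^2d^2)=Q_k\zeta_k+O(\sigma^2d^2),$$
where the remainder lies in $V$. Unrolling this recursion and using (10), we obtain
$$\|\zeta_{k+1}\|\le O(\sigma^2d^2)\sum_{l\ge0}\big(1-\tfrac12H^{-7}\big)^{\lfloor l/H\rfloor}=O(\sigma^2d^2H^8)\le\varepsilon^2 .$$
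This completes the induction.

Finally, $\|g\|^2=184/25$ at every step. By (8) and Lemma 2,
$$\|e^{(k)}\|^2-\|e^{(k+1)}\|^2=(1+o(1))\frac{200}{23}\sigma^2t_k^2\le(1+o(1))\frac{625}{184}\cdot\frac{\|e^{(k)}\|^2}{B(A)},$$
uniformly in $k$. Since $625/184<4$, (9) follows. ∎

### 3.2 Mortal machines

**Theorem 2.** *Suppose the machine is mortal, and put $T_0=H^2+1+\lceil32n\ln(1/\sigma)\rceil$. For every consistent $b$, every $x^{(0)}$ and every admissible run,*
$$\|e^{(k+T_0)}\|\le\tfrac12\|e^{(k)}\|\qquad\text{for all }k\ge0 .$$

*Proof.* A run restarted at $x^{(k)}$ with first index $i_k$ is again admissible, so it suffices to treat $k=0$. Normalize $\|e^{(0)}\|=1$, and suppose that $\|e^{(T_0)}\|>1/2$.

**Step 1: the scaled error becomes bounded.** Let $1\le k<T_0$, $i=i_k$ and $j=i_{k+1}$. Let $Q$ be the orthogonal projector onto $\{f_i,f_j\}^\perp$. Then $QY_{k+1}=QY_k$.

For $h=i,j$ we have $\langle f_h,Y_{k+1}\rangle=\sigma t_{k+1}\eta_h=O(\sigma)$. Either $|\langle f_i,f_j\rangle|\le23$ or $f_i=-f_j$. In both cases $\|(I-Q)Y_{k+1}\|=O(\sigma)$, and so
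$$\|Y_{k+1}\|^2\le\|Y_k\|^2-\tfrac1{25}\langle f_j,Y_k\rangle^2+O(\sigma^2).$$

The guard and trap rows show that the maximal weighted residual is at least $\frac12\|Y_k\|_\infty$. By (4), $\langle\bar a_j,e^{(k)}\rangle^2\ge\frac{25}8\|Y_k\|_\infty^2$. Hence $\langle f_j,Y_k\rangle^2\ge\frac{25}{16}\|Y_k\|_\infty^2-64\sigma^2$, and
$$\|Y_{k+1}\|^2\le\Big(1-\frac1{16n}\Big)\|Y_k\|^2+O(\sigma^2).$$

Put $k_0=T_0-H^2$. For $k_0\le k\le T_0$ it follows that $\|Y_k\|=O(\sigma\sqrt d)$. Thus $|t_k|>1/4$ and $\|\xi_k\|=O(\sqrt d)\le d$. For $k_0\le k<T_0$, the rows $i_k$ and $i_{k+1}$ are not both trap rows, since that would give $t_{k+1}=0$. So all of Lemma 4 applies to these $H^2$ steps.

**Step 2: an energy inequality.** We attach a defect $D_k\ge0$ to each of these steps and show that
$$\|y_{k+1}\|^2\le\|y_k\|^2-\tfrac14D_k+O(\varepsilon).\tag{11}$$
Use the notation of Lemma 4. If $j$ is a trap row, then $g=f_j$ has no $y$-component. In that case (11) holds with $D_k=0$.

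Suppose $j$ is not a trap row. Then $g$ has no $s$-component, because $\kappa=0$ when $i$ is a trap row. Put $\mu=\eta_j-\kappa\eta_i$. Since $\rho_i(\xi_k)=0$, we have $\langle g,\xi_k\rangle=\mu-\rho$. Therefore (8) gives
$$\|y_{k+1}\|^2=\|y_k\|^2-\frac{|\rho|}{\|g\|^2}\big(|\rho|-2\mu\operatorname{sgn}\rho\big)+O(\varepsilon^2).\tag{12}$$

For two transitions, $\mu=\frac{50}{23}(1-\kappa)$. For the other pairs, $|\mu|\le50/23$. By Lemma 3(a),
$$\mu=4\ \text{ for adjacent transitions},\qquad|\mu|\le4-\tfrac2{23}\ \text{ otherwise}.\tag{13}$$
Define
$$D_k=\big||\rho|-8\big|+\big(8-2\mu\operatorname{sgn}\rho\big).$$
Both terms are nonnegative.

One of the trap rows always has scaled residual at least $\eta_*$. So (7) gives $|\rho|\ge8-2\varepsilon$, and in particular $|\rho|/\|g\|^2\ge1/4$. If $|\rho|\ge8$, the bracket in (12) equals $D_k$. Otherwise the bracket is at least $D_k-4\varepsilon$, and $|\rho|/\|g\|^2\le3$. This proves (11).

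**Step 3: a long stretch of adjacent transitions.** Sum (11) over the $H^2=1/\varepsilon$ steps. The defects have total $O(d)$. Hence some block of $H$ consecutive steps has total defect $O(d/H)=o(1)$.

Suppose a step $k$ of this block, other than the last, chooses a trap row. Then $5|s_{k+1}|=\eta_*$, and the other trap row has scaled residual $2\eta_*$. By (7), step $k+1$ has $\rho^2\ge3\eta_*^2-\varepsilon^2>13^2$. That step does not choose a trap row, so $D_{k+1}>5$. This is impossible.

Discard the last step and renumber the others as $k=1,\dots,H-1$. Each has $D_k<4/23$. By (13), $i_k$ and $i_{k+1}$ are adjacent transitions, $\rho>0$, and $|\rho-8|=D_k$. By (8),
$$\xi_{k+1}=\xi_k+\tfrac{21}{23}f_{i_k}+\tfrac{25}{23}f_{i_{k+1}}+E_k,\qquad\sum_{k=1}^{H-1}\|E_k\|=o(1).\tag{14}$$
Furthermore, (7) gives $\max_h\rho_h(\xi_k)^2\le2\rho^2-\eta_*^2+2\varepsilon^2=64+o(1)$. Applying this to the guard rows yields
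$$\|y_k\|_\infty\le1.7\qquad(1\le k\le H-1).\tag{15}$$

**Step 4: the stretch is a computation.** Fix a cell coordinate or an $\omega$-coordinate. We claim that the nonzero entries of $f_{i_2},\dots,f_{i_{H-2}}$ in this coordinate alternate in sign.

Otherwise there are $k<l$ in this range such that $f_{i_k}$ and $f_{i_l}$ have the same entry $\beta=\pm1$, while the rows between them have entry zero. By (5), adjacent transitions are never both nonzero in this coordinate. So $f_{i_{k-1}}$ and $f_{i_{l+1}}$ also have entry zero. Summing (14) from $k-1$ to $l$ shows that $y_{l+1}-y_{k-1}$ has entry $4\beta+o(1)$. This contradicts (15) and proves the claim.

Within the sequence $i_2,\dots,i_{H-2}$, the claim for the $\omega$-coordinates shows that $i_k$ and $i_{k+2}$ never have the same layer. The layers therefore increase by one throughout, or decrease by one throughout. Thus the sequence or its reversal is a directed walk in the state graph.

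By the claim for the cells, the labels attached to each cell alternate along this walk. Give each cell that occurs the initial value opposite to its first label. Started at the beginning of the walk, the machine then follows all of its $H-3$ transitions. It has fewer than $H-3$ configurations, so one repeats and the machine never stops. This contradicts mortality. ∎

### 3.3 Comparison with orthogonal projection

The next statement is included for comparison and is not claimed as new. Its upper bound is the argument of [8], and its lower bound is in the spirit of [7, Theorem 3].

**Theorem 3.** *Let $A$ have full column rank and nonzero rows, and let X be MWRK or GRK. Then*
$$\frac1{3\theta(A)^2}\le T_{\rm X}(A)\le\Big\lceil\frac3{\theta(A)^2}\Big\rceil .$$
*If $\hat\lambda$ is the least eigenvalue of $\sum_ha_ha_h^T/\|a_h\|^2$, then $T_{\rm X}(A)\le4m/\hat\lambda\le12m\,T_{\rm X}(A)$.*

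*Proof.* Each step multiplies the squared error by at most $1-\theta^2/2$. Since $\exp(-3/2)<1/4$, the upper bound follows.

For the lower bound, let $e^{(0)}$ be a unit vector attaining $\theta$, and put $\alpha=\|e^{(k)}\|$. Each step is parallel to a row, and the squared step lengths sum to $1-\alpha^2$. By Cauchy–Schwarz,
$$1-\alpha\le\langle e^{(0)},e^{(0)}-e^{(k)}\rangle\le\theta\sqrt{k(1-\alpha^2)} .$$
If $\alpha\le1/2$, then $k\theta^2\ge(1-\alpha)/(1+\alpha)\ge1/3$.

The last assertion follows from $\theta\le1$ and $\hat\lambda/m\le\theta^2\le\hat\lambda$. ∎

### 3.4 Hardness of estimating the iteration count

**Theorem 4.** *Fix $\delta\in(0,1)$ and $\mathcal L\in$ PSPACE. From an input word one can compute in logarithmic space, hence in polynomial time, a rational matrix $A$ of full column rank with $m\le2n$ and $B=B(A)\ge4^n$, such that the following hold.*

1. *If the word is in $\mathcal L$, the conclusions of Theorem 1 hold, and $T_{\rm MWRKO}(A)$ and $T_{\rm GRKO}(A)$ are at least $B/4$.*
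2. *If the word is not in $\mathcal L$, every admissible run halves the error in any $\lfloor B^\delta\rfloor$ consecutive steps. In particular, $T_{\rm MWRKO}(A)$ and $T_{\rm GRKO}(A)$ are at most $B^\delta$.*
3. *In both cases, $T_{\rm MWRK}(A)$ and $T_{\rm GRK}(A)$ lie in $[B/4,4B]$.*

*Proof.* Take the machine of Lemma 1, padded so that $d$ is large in terms of $\delta$. Form its matrix with $\sigma=H^{-K}$, where $K=\max\{7,\lceil2/\delta\rceil\}$. Apart from fixed integers, the entries are $-50\sigma/23$, $\pm5/(3\sigma)$ and $-(8-\varepsilon)/3$. Since $\sigma$ and $\varepsilon$ are powers of two, these can be written out in logarithmic space. By Lemma 2, $B\ge H^{2K}/3\ge4^n$.

In the first case, the run of Theorem 1 is a possible run of both methods. For $k\le B/4$ it satisfies
$$\frac{\|e^{(k)}\|^2}{\|e^{(0)}\|^2}\ge(1-o(1))(1-4/B)^{B/4}>\frac14 .$$
In the second case, Theorem 2 applies with $T_0\le2H^2\le H^4/3\le B^\delta$. The third assertion follows from Theorem 3 and Lemma 2. ∎

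**Corollary 1.** *Let X be MWRKO or GRKO, and fix $\delta\in(0,1)$. Let $F$ be an integer-valued function with $F(A)\ge T_{\rm X}(A)$ for all rational matrices of full column rank with nonzero rows. Assume one of the following:*

- *$F$ is computable in polynomial time, and P $\ne$ PSPACE;*
- *$F$ is computable in polylogarithmic space.*

*Then there are matrices with arbitrarily large $n$ for which*
$$B(A)\ge4^n,\qquad F(A)\ge B(A)/7,\qquad T_{\rm X}(A)\le B(A)^\delta .$$
*In particular, taking $\delta=1/4$ gives matrices with $F(A)\ge2^nT_{\rm X}(A)$.*

*Proof.* Apply Theorem 4 to a language $\mathcal L$ that is PSPACE-complete under logarithmic-space reductions. By Lemma 2, $B/7<\sigma^{-2}/16<B/4$. Every word in $\mathcal L$ therefore gives $F(A)>\sigma^{-2}/16$.

Suppose only finitely many words outside $\mathcal L$ did so. Then this comparison would decide $\mathcal L$ with finitely many exceptions. Under the first assumption, that gives P = PSPACE. Under the second, it puts PSPACE in polylogarithmic space, contrary to the space hierarchy theorem.

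So infinitely many words outside $\mathcal L$ give $F(A)>B/7$. For them $T_{\rm X}(A)\le B^\delta$, and $n$ is at least the length of the word. ∎

**Remark 1.** The same gap holds for the asymptotic factor. Let $q(A)$ be the supremum of $\limsup_k\|e^{(k)}\|^{2/k}$ over all runs of MWRKO, or of GRKO. In case 1 of Theorem 4, $q(A)\ge1-4/B$. In case 2, $q(A)\le4^{-1/B^\delta}\le1-B^{-\delta}$.

**Remark 2.** For GRKO, the slow run occurs with probability at least $1/m$, because only its first index is random. The expected number of steps needed to halve the error is thus at least $B/(4m)$ for some $b$ in case 1. It is at most $B^\delta$ for every $b$ in case 2. Case 2 also covers the method of [6], whose index sets are contained in $\mathcal U_k$.

**Remark 3.** MWRKO is invariant under row scaling. Its iteration counts are therefore unchanged if the factor $1/(3\sigma)$ is omitted, in which case all rows have norm $5+O(\sigma^2)$. We use that factor to control the GRKO threshold and to obtain the constant 4 in (9).

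## 4 A Small Example

The following example shows the action of the trap rows and can be checked by hand.

**Example 1.** Let $g_1,g_2,g_3\in\mathbb R^2$ be unit vectors with sum zero. Fix $\eta\in[2,4]$, and let $\sigma>0$ be sufficiently small. Consider the $5\times4$ matrix with rows
$$a_l=(g_l,0,-\sigma)\quad(l=1,2,3),\qquad a_\pm=(0,0,\pm1,-\sigma\eta).$$
The vector $p_l=(-2\sigma g_l,0,1)$ is orthogonal to the two rows among $a_1,a_2,a_3$ other than $a_l$. Also $\langle a_l,p_l\rangle=-3\sigma$ and $\langle a_\pm,p_l\rangle=-\eta\sigma$. Start MWRKO with $e^{(0)}=p_3-10\sigma a_2$. It chooses row 2 and reaches $e^{(1)}=p_3$.

If $\eta\le3$, it chooses rows $3,1,2,3,\dots$ forever. Each error is a multiple of some $p_l$, and
$$\|e^{(k+1)}\|=\frac{1-2\sigma^2}{1+4\sigma^2}\,\|e^{(k)}\|\qquad(k\ge1).$$
Halving the error takes on the order of $\sigma^{-2}$ steps.

If $\eta>3$, the second step chooses one of $a_\pm$. The other then has residual $2\eta\sigma+O(\sigma^3)$ and is chosen next. The last two coordinates vanish, and $\|e^{(3)}\|=2\sigma+O(\sigma^3)$.

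The singular values and angles vary continuously with $\eta$. What decides the outcome is whether the first three rows keep their maximal residual above that of the trap rows. In Section 2.3, the transition rows can do so indefinitely only by carrying out a computation that never stops.

## 5 Conclusion

We constructed matrices on which the MWRKO and GRKO methods have one of two behaviours. Either some run attains the bound (2) within a factor 4 at every step after the first, or every run is faster by a factor exponential in the number of columns. Deciding which occurs is PSPACE-hard. Sharper bounds remain possible for particular classes of matrices. Unless P = PSPACE, however, no polynomial-time bound on the worst-case iteration count is accurate within a factor $2^n$ on all matrices, whereas a factor $12m$ is achievable with orthogonal projection. We have not determined whether the hardness persists when all rows are nearly parallel, or for GRKO with equal row norms.
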